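# THE EXACT APPROXIMATION CAPACITY OF LEAK-FREE TANH RNNS ON TARGETS WITH VANISHING MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which causal, time-homogeneous targets with vanishing memory can be approximated by the recurrent neural network (RNN) $\dot h=\tanh(Wh+Ux+b)$ with an affine readout, uniformly over all times and all continuous (or $K$-Lipschitz) inputs in a cube. With unrestricted weights, they are exactly the uniform limits of polynomials in statistical functionals $\int f(s,x_{t-s})\,ds$. For every such target $H$, we show that the infimal error of networks with bounded hidden states, over all widths, is

$$\Delta(H)=\tfrac12\min_{\ell}\ \sup_{x,a}\ |H(x+a)-H(x)-\ell^\top a|,$$

where $a$ ranges over constant offsets of the input. The lower bound assumes neither stability nor nondegeneracy. In every width, the parameters with error below $\Delta(H)$ form a null set, while every larger tolerance is met on an open set in some width. Thus a running variance can be approximated robustly. A running second moment cannot, and on it robust tanh RNNs do no better than linear RNNs.

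## 1 INTRODUCTION

The approximation theory of linear RNNs is well developed (Li et al., 2021; 2022). Anonymous (n.d.) asked what is gained by adding a nonlinear recurrent activation. That work shows that tanh RNNs still approximate linear functionals, and it gives homogeneous and statistical functionals that bias-free tanh RNNs cannot approximate. Wang et al. (2024) later showed that exponentially decaying memory is necessary for a strong form of stable approximation. These results leave the basic question open: which nonlinear targets can the architecture approximate, and what error remains on the others?

We answer this question for targets with vanishing memory, in the uniform norm on an infinite time horizon. The networks have the leak-free form used in those works, with tanh activation and an affine readout. The answer depends on whether the approximation must survive small changes of the weights. If it must, the hidden states have to be bounded. We prove that boundedness alone forces a symmetry: the network cannot reliably respond to a constant offset of its input in any way but linearly. Apart from continuity, this is the only obstruction.

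Our main contributions are:

1. **Unrestricted weights.** A target with vanishing memory is approximable if and only if it is a uniform limit of polynomials in statistical functionals. For bias-free networks on $K$-Lipschitz inputs, the only further condition is oddness (Theorem 4.1).
2. **Rigidity.** Every tanh RNN with bounded hidden states has an offset symmetry, and it approximately reaches states related by that symmetry. This includes oscillating and chaotic networks and singular $W$ (Theorem 4.2).
3. **The exact error.** For each approximable target, the infimal error of bounded networks is $\Delta(H)$. This is also the essential infimum of the error over parameters and widths (Theorem 4.3). It yields a necessary and sufficient condition for robust approximation (Corollary 4.1). The lower bound also holds for almost every discrete-time residual RNN (Proposition 4.1).

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results. All proofs are in Appendix A.

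## 2 RELATED WORK

The closest works are Anonymous (n.d.) and Wang et al. (2024). The inverse theorem of the former treats linear targets and special Hurwitz recurrent kernels. That of the latter treats nonlinear targets, assuming bounded weights, uniformly decaying model memory and a perturbation radius independent of the width. Both give necessary conditions on memory decay. We let the radius depend on the network, and we obtain a condition that is both necessary and sufficient.

Positive results are known on finite horizons (Sontag, 1992; Funahashi & Nakamura, 1993). On infinite horizons, they are known for fading-memory targets and other architectures: Volterra series (Boyd & Chua, 1985), echo state networks (Grigoryeva & Ortega, 2018) and leaky continuous-time RNNs (arXiv:2612.30242). Theorem 4.1 follows the Stone–Weierstrass method of Sussmann (1976) and Boyd & Chua (1985), combined with relaxed controls (Warga, 1972). The main novelty lies in Theorems 4.2 and 4.3.

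Our lower bound uses geometric control theory. Sontag & Sussmann (1997) proved controllability of this architecture under unbounded inputs, when the rows of $U$ are nonzero and distinct up to sign. Albertini & Dai Pra (1995) studied accessibility in discrete time. Like them, we exploit linear independence of activations, but we need arbitrary weights and small inputs. The minimal sets in our proof are a version of invariant control sets (Colonius & Kliemann, 2000). The relation between state symmetries and invariant responses from equilibrium appears in Shoval et al. (2011).

## 3 PROBLEM FORMULATION AND PRIOR RESULTS

**Targets.** Write $|\cdot|$ for the maximum norm, let $Q=[-1,1]^d$, and fix $K\in(0,\infty]$. A path is *admissible* if it is continuous, takes values in $Q$ and, when $K<\infty$, is $K$-Lipschitz. The input space $\mathcal X$ consists of admissible paths on $\mathbb R$ that vanish for $t\le0$. Finite $K$ corresponds to Anonymous (n.d.), except that we fix no time at which inputs must settle. Li et al. (2021) impose no derivative bound.

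Let $\mathcal P$ be the set of admissible paths on $(-\infty,0]$, called *pasts*. A target is a map $H:\mathcal P\to\mathbb R$. It defines the causal, time-homogeneous family $H_t(x)=H(x^t)$, where $x^t_s=x_{t+s}$.

**Definition 3.1** *Let $H$ be a target.*

1. *(**Vanishing memory**) The quantity $\mu_H(T)=\sup\{|H(x)-H(x')|:x=x'\text{ on }[-T,0]\}$ tends to $0$ as $T\to\infty$.*
2. *(**Statistically continuous**) $H$ is a uniform limit of polynomials in the statistical functionals*
$$S_f(x)=\int_0^\infty f(s,x_{-s})\,ds,\qquad f\in C_c([0,\infty)\times Q).$$
3. *(**Offset-equivariant**) There is $\ell\in\mathbb R^d$ such that $H(x+a)=H(x)+\ell^\top a$ whenever $a\in\mathbb R^d$ and $x,x+a\in\mathcal P$.*

Statistically continuous targets are bounded and have vanishing memory.

**The RNN architecture.** A network of width $m$ with parameters $\theta=(W,U,b,c,c_0)$ is

$$\frac{dh_t}{dt}=\tanh(Wh_t+Ux_t+b),\qquad h_0=0\in\mathbb R^m,\qquad \hat y_t=c^\top h_t+c_0.\tag{1}$$

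It is *bias-free* if $b=0$ and $c_0=0$. A stack of such layers is again of the form (1). The error is

$$\operatorname{err}_H(\theta)=\sup_{t\ge0}\ \sup_{x\in\mathcal X}|H_t(x)-\hat y_t|.$$

**Definition 3.2** *A network is **bounded** if $\sup_{t\ge0,\,x\in\mathcal X}|h_t|<\infty$. A target is **approximable** if, for every $\epsilon>0$, some network has error below $\epsilon$. It is **robustly approximable** if, for every $\epsilon>0$, this holds on a nonempty open set of parameters of some width.*

**Prior results.** We use two classical tools throughout.

A *relaxed past* is a measurable family $\nu=(\nu_t)_{t\le0}$ of probability measures on $Q$, defined up to null sets of times. Ordinary pasts are families of point masses. The following facts are standard (Warga, 1972).

- Relaxed pasts form a compact metrizable space in the weak-* topology dual to $L^1((-\infty,0];C(Q))$.
- Continuous paths in a closed box are dense among the relaxed pasts supported in that box.
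- If $F$ is continuous and uniformly Lipschitz in $h$, the solution of $\dot h=\int F(t,h,\xi)\,\nu_t(d\xi)$ on a finite interval depends continuously on $\nu$.

Let $\mathcal Y$ be the closure of $\mathcal P$ in this space. By Stone–Weierstrass, $H$ is statistically continuous exactly when it extends continuously to $\mathcal Y$. For $K<\infty$, Arzelà–Ascoli gives $\mathcal Y=\mathcal P$ with the topology of locally uniform convergence. Statistical continuity is then the usual fading-memory property.

The second tool is the quantitative Stone–Weierstrass theorem (Machado, 1977). If $\Omega$ is compact Hausdorff and $\mathcal B\subset C(\Omega,\mathbb R)$ is a unital subalgebra, then

$$\operatorname{dist}(F,\mathcal B)=\tfrac12\sup\{|F(\omega)-F(\omega')|:\ g(\omega)=g(\omega')\text{ for all }g\in\mathcal B\}.\tag{2}$$

## 4 MAIN RESULTS

### 4.1 Approximation with unrestricted weights

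**Theorem 4.1 (Unrestricted capacity)** *For a target $H$ with vanishing memory, the following are equivalent.*

1. *$H$ is statistically continuous.*
2. *$H$ is approximable by the networks (1).*
3. *$H$ is approximable by finite-dimensional models $\dot h=F(h,x)$, $\hat y=g(h)$, with $F,g$ continuous and $F$ uniformly Lipschitz in $h$.*

*The equivalence remains true if a leak $-\alpha h_t$, with any fixed $\alpha>0$, is added to the state equation in (1). If $K<\infty$, then $H$ is approximable by bias-free networks (1) if and only if it is statistically continuous and odd.*

The proof is in Appendix A.1.

For $K=\infty$ and $d=1$, two examples show what recurrent nonlinearity does and does not provide. The target $\int_0^1x_{-s}^2\,ds$ is approximable. A linear recurrence with a continuous readout cannot approximate it, because its response to $\sin nt$ tends to its response to zero. On the other hand, $\int_0^1x_{-s}x_{-s-1}\,ds$ is not approximable by any of the models in part 3. It equals $(-1)^n/2$ on the pasts $\sin n\pi t$, along which every $S_f$ converges.

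**Remark 4.1** *The quadratic counterexample of Anonymous (n.d.) is explained by parity. Its proposed extension to all degrees $p>1$ (Remark A.3 there) does not hold: by Theorem 4.1, bias-free networks approximate $\int_0^\infty e^{-s}x_{-s}^3\,ds$ when $K<\infty$. The argument there selects the time after the network, although the tolerance already depends on that time.*

### 4.2 Rigidity of networks with bounded hidden states

Let $\Phi_w(p)$ be the state reached from $p$ under an input segment $w$. If $G\in\mathbb R^{m\times d}$ satisfies $WG=-U$, then

$$\Phi_{w+a}(p+Ga)=\Phi_w(p)+Ga\qquad(a\in\mathbb R^d).\tag{3}$$

By itself, this identity is no obstruction. A matrix $G$ need not exist when $W$ is singular. Even if it exists, the network might never reach both $p$ and $p+Ga$. For instance, it might store the absolute input level in a conserved quantity. Boundedness rules out both possibilities. Let

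$$\mathcal R=\overline{\{(h_t,x_t):t\ge0,\ x\in\mathcal X\}}\subset\mathbb R^m\times Q.$$

**Theorem 4.2 (Rigidity)** *For every bounded network (1), there are $p\in\mathbb R^m$ and $G\in\mathbb R^{m\times d}$ such that $WG=-U$ and $(p+Ga,a)\in\mathcal R$ for all $a\in Q$.*

The proof is in Appendix A.2. We first show that small inputs move the state freely within a $W$-invariant subspace containing the range of $U$. On a minimal invariant set, such displacements can be repeated. Repeating a displacement in $\ker W$ would contradict boundedness, so $G$ exists. Repeating displacements along $G$ then carries the minimal set to every input level.

### 4.3 The exact error of robust approximation

For a bounded target, define the *offset defect*

$$\Delta(H)=\frac12\min_{\ell\in\mathbb R^d}\ \sup_{a\in\mathbb R^d,\ x,\,x+a\in\mathcal P}|H(x+a)-H(x)-\ell^\top a|.\tag{4}$$

The supremum is continuous and coercive in $\ell$, so the minimum exists. In particular, $\Delta(H)=0$ exactly when $H$ is offset-equivariant.

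**Theorem 4.3 (Exact error)** *Let $H$ be statistically continuous.*

1. *Every bounded network (1) satisfies $\operatorname{err}_H(\theta)\ge\Delta(H)$.*
2. *In every width, $\operatorname{err}_H(\theta)\ge\Delta(H)$ for Lebesgue-almost every $\theta$.*
3. *For every $\epsilon>0$, in some width there is a nonempty open set of bounded networks with $\operatorname{err}_H(\theta)<\Delta(H)+\epsilon$.*
4. *If $K<\infty$ and $H$ is odd, this open set can be chosen to contain a bias-free network whose $W$ is lower triangular with negative diagonal.*

The proof is in Appendices A.3 and A.4. The matrices in part 4 are special Hurwitz: $W=DN$ with $v^\top Nv<0$ for $v\neq0$, where $D=\operatorname{diag}(\delta^{-i})$ and $\delta$ is small. So for odd targets and $K<\infty$, no bounded network improves on the class studied by Anonymous (n.d.).

Theorems 4.1 and 4.3 together give the characterization.

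**Corollary 4.1 (Robust capacity)** *A target with vanishing memory is robustly approximable by (1) if and only if it is statistically continuous and offset-equivariant.*

**Examples.** Let $\rho$ be a probability density on $[0,\infty)$, let $f\in C(Q)$, and consider $H(x)=\int\rho(s)f(x_{-s})\,ds$. The supremum in (4) is attained on constant pasts and equals the oscillation of $f(\xi)-\ell^\top\xi$ on $Q$. Hence

$$\Delta(H)=\min_{A\text{ affine}}\ \max_{\xi\in Q}|f(\xi)-A(\xi)|.$$

For $d=1$, this is $1/2$ for $f(\xi)=\xi^2$ and $1/4$ for $f(\xi)=\xi^3$. Linear RNNs with a readout bias already approach this error, since they approximate $\int\rho(s)A(x_{-s})\,ds$ (Li et al., 2021). On these targets, robust tanh RNNs gain nothing from their nonlinearity.

In contrast, the running variance $\int\rho(s)x_{-s}^2\,ds-(\int\rho(s)x_{-s}\,ds)^2$ has $\Delta=0$. It is robustly approximable however slowly $\rho$ decays.

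The lower bound also applies to the discrete residual recurrence

$$h_t=h_{t-1}+\tau\tanh(Wh_{t-1}+Ux_t+b),\qquad h_0=0,\tag{5}$$

with affine readout. This is the form used in AntisymmetricRNN (Chang et al., 2019). Pasts are now arbitrary sequences in $Q$.

**Proposition 4.1** *Let $\tau>0$, and let $H$ be continuous in the product topology. If (5) is bounded and the rows of $U$ are nonzero and pairwise distinct up to sign, then $\operatorname{err}_H(\theta)\ge\Delta(H)$. Consequently, this inequality holds for almost every $\theta$ in every width.*

The proof is in Appendix A.5.

## 5 CONCLUSION

On targets with vanishing memory, leak-free tanh RNNs have the same capacity as general Lipschitz state-space models. However, an error below the offset defect requires unbounded hidden states and a null set of parameters. What can be approximated robustly is exactly the offset-equivariant part of that class. A leak outside the activation makes every network bounded and retains the full capacity, whereas no choice of $W$ achieves both. We have not obtained rates in the width or a lower bound on the perturbation radius. In discrete time, we have proved only the lower bound.

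## REFERENCES

A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

F. Albertini and P. Dai Pra. Forward accessibility for recurrent neural networks. *IEEE Transactions on Automatic Control*, 40, 1995.

Anonymous. The effects of nonlinearity on approximation capacity of recurrent neural networks. Manuscript under double-blind review, n.d.

S. Boyd and L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32, 1985.

B. Chang, M. Chen, E. Haber, and E. Chi. AntisymmetricRNN: A dynamical system view on recurrent neural networks. In *ICLR*, 2019.

F. Colonius and W. Kliemann. *The Dynamics of Control*. Birkhäuser, 2000.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 1989.

*Echo states, synchronization, and universality for continuous-time recurrent neural networks*. arXiv:2612.30242, 2026.

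K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6, 1993.

L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108, 2018.

Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. In *ICLR*, 2021.

Z. Li, J. Han, W. E, and Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *JMLR*, 23, 2022.

S. Machado. On Bishop's generalization of the Weierstrass–Stone theorem. *Indagationes Mathematicae*, 39, 1977.

O. Shoval, U. Alon, and E. Sontag. Symmetry invariance for adapting biological systems. *SIAM Journal on Applied Dynamical Systems*, 10, 2011.

E. Sontag. Neural nets as systems models and controllers. In *Seventh Yale Workshop on Adaptive and Learning Systems*, 1992.

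E. Sontag and H. Sussmann. Complete controllability of continuous-time recurrent neural networks. *Systems & Control Letters*, 30, 1997.

H. Sussmann. Semigroup representations, bilinear approximation of input-output maps, and generalized inputs. In *Mathematical Systems Theory*. Springer, 1976.

H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. In *ICLR*, 2024.

J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

# A THEORETICAL RESULTS AND PROOFS

We use the following observation three times.

**Lemma A.1** *Let $\mathcal E$ be a linear space of bounded functions, and let $g$ be $\tanh$ or $\operatorname{artanh}$. The uniformly closed span of $\{g(w):w\in\mathcal E,\ \|w\|_\infty\le1/4\}$ contains every odd polynomial in elements of $\mathcal E$.*

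*Proof.* The function $g$ is odd, and all its odd Taylor coefficients are nonzero. Expand $g(\delta w)$, subtract the lower powers already obtained, divide by $\delta^{2j+1}$, and let $\delta\to0$. This gives $w^{2j+1}$ by induction on $j$. Polarization gives all products of $2j+1$ elements. □

## A.1 PROOF OF THEOREM 4.1

Part 2 implies part 3, with or without a leak.

*Part 3 implies part 1.* Take a model with error at most $\epsilon$. Put $k=\min(K,1)$ and let $T>1/k$. Given a past $x$, define an admissible input on $[0,T]$ by clipping each coordinate of $x_{t-T}$ to $[-kt,kt]$. The model output at time $T$ differs from $H(x)$ by at most $\epsilon+\mu_H(T-1/k)$. Absorbing the clipping into the vector field shows that this output extends continuously to $\mathcal Y$. So $H$ is a uniform limit of statistically continuous targets.

*Part 1 implies part 2.* Consider the features

$$\eta(x)=\int_0^\infty e^{-\lambda s}f(x_{-s})\,ds,\qquad\lambda>0,\quad f\in C(Q),\quad f(0)=0.$$

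They separate the points of $\mathcal Y$, by uniqueness of the Laplace transform. Hence some polynomial $P(\eta_1,\dots,\eta_n)$ is within $\epsilon$ of $H$. Start the system

$$\dot\eta_j=-\lambda_j\eta_j+f_j(x),\qquad\dot y=\Lambda\big(P(\eta)-P(0)-y\big)$$

at zero. The functions $t\mapsto P(\eta_t)$ are uniformly Lipschitz. So, for large $\Lambda$, the output $y_t+P(0)$ is within $2\epsilon$ of $H_t(x)$ for all $t$ and $x$.

Write this system as $\dot\zeta=F(\zeta,x)$. Its trajectories lie in a compact set. Adding a disturbance of size $\delta\le1$ to the right-hand side changes $\eta$, and then $y$, by $O(\delta)$ uniformly in time.

Fix $\alpha\ge0$. By Cybenko (1989), we can approximate $F(\zeta,x)+\alpha\zeta$ within $\delta$ by $C\tanh(B\zeta+Ux+b)$, for $x\in Q$ and $\zeta$ in a compact neighborhood of that set. In the network with leak $\alpha$ and $W=BC$, the variable $\zeta=Ch$ satisfies

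$$\dot\zeta=-\alpha\zeta+C\tanh(B\zeta+Ux+b).$$

For small $\delta$, it never leaves the neighborhood, and its last coordinate gives the required readout.

*The bias-free case.* Bias-free networks are odd in $x$. Clipping is also odd, so the first argument shows that $H$ must be odd. Conversely, let $H$ be odd and $K<\infty$. Features with linear $f$ already separate the points of $\mathcal Y=\mathcal P$, and we may replace $P$ by its odd part. Then $F$ is an odd polynomial, and Lemma A.1 allows $b=0$. □

## A.2 PROOF OF THEOREM 4.2

We need two published results.

- **Orbits and accessibility** (Agrachev & Sachkov, 2004, Chapters 5 and 8). An orbit $\mathcal O$ of a family of complete analytic vector fields is a connected immersed analytic submanifold, and the fields are tangent to it. From any point of $\mathcal O$, some composition of $\dim\mathcal O$ flows has rank $\dim\mathcal O$ as a function of the durations, at some positive durations.
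- **Independence** (Sussmann, 1992). If $A_1,\dots,A_n$ are nonconstant affine functions, pairwise distinct up to sign, then $1,\tanh A_1,\dots,\tanh A_n$ are linearly independent. By analyticity, they are independent on every nonempty open set.

An *$r$-pulse* is a smooth path $u:[0,T]\to\mathbb R^d$, of any duration $T>0$, that vanishes near both endpoints and satisfies $|u|,|\dot u|<r$. A concatenation of $r$-pulses is an $r$-pulse.

**Lemma A.2** *Fix any network (1), a state $p$ and $r>0$. There are a subspace $V\subset\mathbb R^m$, a time $T>0$ and a smooth family of $r$-pulses $u_s$ on $[0,T]$, indexed by $s$ near $0\in\mathbb R^{\dim V}$, with the following properties, where $q=\Phi_{u_0}(p)$.*

*(a) $WV\subset V$ and $\operatorname{range}U\subset V$.*

*(b) $\Phi_w(p)\in q+V$ for every bounded measurable $w:[0,T]\to\mathbb R^d$.*

*(c) The derivative of $s\mapsto\Phi_{u_s}(p)$ at $0$ maps onto $V$.*

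*Proof.* Put $z(h,a)=Wh+Ua+b$. Let $\mathcal O\subset\mathbb R\times\mathbb R^m$ be the orbit through $(0,p)$ of the fields $F_a=(1,\tanh z(h,a))$, $a\in\mathbb R^d$. Define

$$V=\{v:(0,v)\in T_o\mathcal O\text{ for every }o\in\mathcal O\}.$$

For $v\in V$, the constant field $(0,v)$ restricts to a field on $\mathcal O$ whose local flow is translation. Thus, for each $o=(t,h)\in\mathcal O$ and all small $v\in V$, the point $o+(0,v)$ lies in $\mathcal O$ and has the same tangent space as $o$. Subtracting $F_0(o)$ from $F_a(o+(0,v))$ gives

$$\big(0,\ \tanh z(h+v,a)-\tanh z(h,0)\big)\in T_o\mathcal O.\tag{6}$$

Call neuron $i$ *active* if the linear form $L_i(v,a)=(Wv+Ua)_i$ is nonzero on $V\times\mathbb R^d$. Call two active neurons equivalent if $z_i=\pm z_j$ on $\mathcal O\times\mathbb R^d$, with a fixed sign. In that case $L_i=\pm L_j$ with the same sign. For each class $I$, choose a representative, with functions $z_I$ and $L_I$. Let $e_I\in\mathbb R^m$ have the corresponding signs on $I$ and zeros elsewhere. For all $(t,h)\in\mathcal O$, $v\in V$ and $a\in\mathbb R^d$,

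$$Wv+Ua=\sum_IL_I(v,a)\,e_I,\tag{7}$$

$$\tanh z(h+v,a)-\tanh z(h,0)=\sum_I\big[\tanh\big(z_I(h,0)+L_I(v,a)\big)-\tanh z_I(h,0)\big]e_I.\tag{8}$$

Take distinct classes $I,J$ and either sign. Either their rows of $U$ differ with that sign, or $z_I(h,0)\mp z_J(h,0)$ is a nonzero analytic function on the connected manifold $\mathcal O$. So for $o$ in a dense open set, the nonconstant affine functions $z_I(h,0)+L_I$ are pairwise distinct up to sign.

At such a point, apply any covector annihilating $T_o\mathcal O$ to (6). By (8) and independence, it annihilates every $(0,e_I)$. Hence $(0,e_I)\in T_o\mathcal O$ on a dense set, and by continuity everywhere. Thus $e_I\in V$, and (7) gives (a).

Let $h^0_t$ be the zero-input trajectory from $p$, so that $(t,h^0_t)\in\mathcal O$. By (8), the equation

$$\dot v=\tanh z(h^0_t+v,w_t)-\tanh z(h^0_t,0),\qquad v_0=0,$$

can be solved within $V$. By uniqueness, the state at time $t$ lies in $h_t^0+V$ for every input $w$. This gives (b) for any $T$.

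For (c), take a composition of flows of rank $\dim\mathcal O\ge1+\dim V$, and restrict the durations to have a fixed sum $T$. By (b), we obtain a family of step inputs $w_s$ whose endpoint map is an immersion into $h_T^0+V$. It has at least $\dim V$ parameters, so it is a local diffeomorphism.

Mollify these inputs in time and cut them off near $0$ and $T$. The resulting family $\tilde w_s$ is smooth and is uniformly close to $w_s$ in $L^1$. Its endpoint map is therefore uniformly close to the original one. By Brouwer's theorem its image still contains an open subset of $h^0_T+V$, and by Sard's theorem it has a regular point $s_0$.

Finally, the Jacobian determinant of $s\mapsto\Phi_{\gamma\tilde w_s}(p)$ at $s_0$ is real-analytic in $\gamma\in\mathbb R$, by analytic dependence of differential equations on parameters. It is nonzero at $\gamma=1$, hence also at arbitrarily small $\gamma>0$. Take $u_s=\gamma\tilde w_{s_0+s}$ for such a $\gamma$. □

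***Proof of Theorem 4.2.*** Write $\mathcal R_a=\{h:(h,a)\in\mathcal R\}$. For every admissible $w$ on $[0,T]$,

$$h\in\mathcal R_{w_0}\ \Longrightarrow\ \Phi_w(h)\in\mathcal R_{w_T}.\tag{9}$$

Indeed, take reached pairs $(h^n,a^n)\to(h,w_0)$, and continue their inputs by $w+a^n-w_0$, clipped to $Q$.

Fix $0<r<\min(1/2,K)$. The nonempty compact set $\mathcal R_0$ is forward invariant under $r$-pulses. By Zorn's lemma, it contains a minimal nonempty compact set $M$ with this property. The closure of the set of pulse images of any point of $M$ is invariant, so it equals $M$. Choose $p\in M$ and apply Lemma A.2. By (c), $q+v\in M$ for all small $v\in V$.

*Step 1: the matrix $G$ exists.* Suppose that $v\in V$ is small and $Wv=0$. Translation by $v$ commutes with the dynamics. So $M\cap(M+v)$ is compact and invariant, and it contains $q+v$. Minimality gives $M\subset M+v$, which for a compact set forces $v=0$. Hence $W|_V$ is injective. By (a), it is a bijection of $V$, and we may define $G=-(W|_V)^{-1}U$.

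*Step 2: transporting $M$.* Let $\chi$ be a smooth function on $[0,T]$ with $\chi(0)=0$ and $\chi(T)=1$. By (b), (c) and the implicit function theorem, there is $\delta>0$ such that each $e\in\mathbb R^d$ with $|e|<\delta$ admits an input $w=u_{s(e)}+\chi e$ with

$$\Phi_w(p)=q+Ge,\qquad|w|,|\dot w|<r.$$

Suppose that $M+Ga\subset\mathcal R_a$, that $|e|<\delta$, and that $|a|,|a+e|\le1-r$. By (3), the admissible input $a+w$ carries $p+Ga$ to $q+G(a+e)$. From there, the inputs $a+e+u$, with $u$ an $r$-pulse, reach a dense subset of $M+G(a+e)$. So (9) gives $M+G(a+e)\subset\mathcal R_{a+e}$.

Starting from $a=0$, finitely many steps give $(p+Ga,a)\in\mathcal R$ whenever $|a|\le1-r$.

*Step 3: letting $r\to0$.* The pair $(p,G)$ depends on $r$. It stays bounded, because $\mathcal R$ is compact and $1-r>1/2$. Any subsequential limit has the required properties. □

## A.3 PROOF OF THEOREM 4.3: THE LOWER BOUND

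*Part 1.* Let $E=\operatorname{err}_H(\theta)$. Let $x\in\mathcal P$, and let $w$ be its final segment of length $T$. The approximation used for (9), together with continuity of $H$, gives

$$|H(x)-c^\top\Phi_w(h)-c_0|\le E+\mu_H(T)\qquad\text{for all }h\in\mathcal R_{x_{-T}}.$$

Suppose also that $x+a\in\mathcal P$, and take $p,G$ from Theorem 4.2. Apply the inequality to $x$ with $h=p+Gx_{-T}$, and to $x+a$ with the state $h+Ga$. By (3),

$$|H(x+a)-H(x)-c^\top Ga|\le2E+2\mu_H(T).$$

Let $T\to\infty$ and take $\ell=G^\top c$ in (4).

*Part 2.* The error is lower semicontinuous in $\theta$, hence measurable. Fix $(W,U,b)$. If the network is bounded, part 1 applies to every readout. Otherwise, the vectors $c$ for which $c^\top h_t$ is bounded over all times and inputs form a proper linear subspace. Since $H$ is bounded, every other $c$ has infinite error. Fubini's theorem completes the proof. □

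## A.4 PROOF OF THEOREM 4.3: THE UPPER BOUND

We first approximate $H$ by triangular networks driven by an ideal clock. We then build a robust clock from tanh neurons.

A *cascade* is a system

$$\dot h=\tanh\big(Wh+Ux_t+\psi(\varphi_t)\big),$$

where $W$ is lower triangular with negative diagonal and $\psi$ is a vector of trigonometric polynomials. By induction on the coordinates, it has arbitrarily large forward-invariant boxes, even when the pre-activations are disturbed by at most $1$.

Consider two solutions in such a box that have the same input, and whose remaining forcing terms differ by $d_t$, with $|d_t|\le\delta$. Their difference satisfies $\dot e=D_t(We+d_t)$. Here $D_t$ is diagonal, with entries in a fixed compact subset of $(0,1]$. Induction on the coordinates gives constants $C_1,\beta>0$ with

$$|e_t|\le C_1\big(e^{-\beta T}|e_{t-T}|+\delta\big).\tag{10}$$

The same holds for relaxed inputs.

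Let $\Omega=\mathcal Y\times(\mathbb R/2\pi\mathbb Z)$. For $\omega=(\nu,\varphi)\in\Omega$ and $t\le0$, write $\omega^t=(\nu_{t+\cdot},\varphi+t)$. This shift is jointly continuous in $(\omega,t)$. By (10), a cascade driven by $\nu$ and the clock $\varphi+t$ has a unique bounded solution on $(-\infty,0]$. Its terminal value $h(\omega)$ is continuous on $\Omega$, being a uniform limit of finite-horizon solutions.

Let $\mathcal A\subset C(\Omega)$ be the closure of the affine readouts of these functions $h(\omega)$. Let $\mathcal A_0$ be the closure of the linear readouts of cascades with $\psi=0$. Both are linear spaces, since cascades can be run in parallel.

**Lemma A.3** *We have $\operatorname{dist}(H,\mathcal A)\le\Delta(H)$. If $K<\infty$ and $H$ is odd, then also $\operatorname{dist}(H,\mathcal A_0)\le\Delta(H)$.*

*Proof. Step 1: appending a neuron.* Let $F\in\mathcal A$, $k\in\mathbb R^d$ and $\lambda>0$, and let $\psi$ be a trigonometric polynomial. The bounded solution of

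$$\dot h=\int\tanh\big(F(\omega^t)+k^\top\xi+\psi(\varphi+t)-\lambda h\big)\,\nu_t(d\xi)\tag{11}$$

defines an element of $\mathcal A$. This is immediate when $F$ is a readout. It passes to limits because, by scalar comparison, the solution is $1/\lambda$-Lipschitz in $F$.

Now multiply $F,k,\psi$ by $\delta$, divide the solution by $\delta$, and let $\delta\to0$. The rescaled equation is linear up to a uniform error $O(\delta^2)$. Hence $\mathcal A$ contains all trigonometric polynomials in $\varphi$, the functions

$$\mathcal L_\lambda F(\omega)=\int_0^\infty\lambda e^{-\lambda s}F(\omega^{-s})\,ds,$$

and the coordinates of $X(\nu)=\int_0^\infty e^{-s}\bar\nu_{-s}\,ds$, where $\bar\nu_t$ is the mean of $\nu_t$.

*Step 2: polynomials in derivatives.* Let $\mathcal E$ be the space of $w\in C(\Omega)$ for which some $F\in\mathcal A$ satisfies $\frac d{dt}F(\omega^t)=w(\omega^t)$ for all $\omega$ and $t$. It contains $F-\mathcal L_\lambda F$ for every $F\in\mathcal A$. It also contains $\cos n\varphi$ and $\sin n\varphi$ for $n\ge1$.

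We invert the activation by high-gain feedback. Let $w\in\mathcal E$ have primitive $F\in\mathcal A$, with $\|w\|_\infty\le1/4$. Append the neuron $\dot h=\tanh z$, where $z=\Lambda(F-h)$. Then $z\in\mathcal A$ and $\dot z=\Lambda(w-\tanh z)$. Since $z$ is bounded on $(-\infty,0]$, the variable $v=\tanh z$ satisfies

$$|v|\le\tfrac14,\qquad\dot v=\Lambda(1-v^2)(w-v).\tag{12}$$

Thus $v$ is an average of past values of $w$, and the lags above $s$ have total weight at most $e^{-\Lambda s/2}$. The functions $t\mapsto w(\omega^t)$ are uniformly equicontinuous, by compactness of $\Omega$. Hence $z\to\operatorname{artanh}w$ uniformly as $\Lambda\to\infty$.

By Lemma A.1, $\mathcal A$ contains every odd polynomial in elements of $\mathcal E$. The identity

$$1=\cos2\varphi\,(\cos^2\varphi-\sin^2\varphi)+2\sin2\varphi\,\sin\varphi\cos\varphi$$

writes $1$ as a homogeneous cubic in such elements. Multiplying by it turns even polynomials into odd ones. So $\mathcal A$ contains the unital algebra $\mathcal B$ generated by $\mathcal E$.

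*Step 3: points not separated by $\mathcal B$.* Suppose that all elements of $\mathcal E$ agree at $\omega=(\nu,\varphi)$ and $\omega'=(\nu',\varphi')$. Then $\varphi=\varphi'$. For $F\in\mathcal A$, the function $g(s)=F(\omega'^{-s})-F(\omega^{-s})$ satisfies

$$g(0)=\int_0^\infty\lambda e^{-\lambda s}g(s)\,ds\qquad\text{for all }\lambda>0.$$

So $g$ is constant. Applying this to $X$, which obeys $\dot X=\bar\nu-X$, gives $a\in\mathbb R^d$ with $\bar\nu'_t=\bar\nu_t+a$ almost everywhere.

We claim that $\nu'=\nu+a$, meaning that $\nu'_t$ is the translate of $\nu_t$ by $a$ for almost every $t$. For $K<\infty$, the measures are point masses and the claim is proved.

For $K=\infty$, fix $k\in\mathbb Q^d$ and use (11) with $F=0$, $\lambda=1$ and $\psi(\varphi)=\sin n\varphi$. Its solutions along $\omega$ and $\omega'$ differ by a constant, so write them as $h^n_t$ and $h^n_t+\gamma_n$. They are uniformly bounded and $1$-Lipschitz. Along a subsequence, $h^n\to h$ locally uniformly and $\gamma_n\to\gamma$. Put

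$$g_t(y)=\int\tanh(k^\top\xi+y-h_t)\,\nu_t(d\xi)-\int\tanh(k^\top\xi+y-h_t-\gamma)\,\nu'_t(d\xi).$$

The two solutions have equal derivatives almost everywhere. Together with the Riemann–Lebesgue lemma for periodic oscillations, this gives, for every $T$,

$$0=\lim_n\int_{-T}^0\big|g_t(\sin n(\varphi+t))\big|\,dt=\frac1{2\pi}\int_{-T}^0\int_0^{2\pi}|g_t(\sin s)|\,ds\,dt.$$

So for almost every $t$, the analytic function $g_t$ vanishes on $[-1,1]$, and hence on $\mathbb R$.

Differentiate in $y$. The Fourier transform of $\operatorname{sech}^2$ has no zeros, so the law of $k^\top\xi$ under $\nu_t$ equals the law of $k^\top\xi-\gamma$ under $\nu'_t$. Comparing means gives $\gamma=k^\top a$. Since this holds for all rational $k$, comparing characteristic functions proves the claim.

*Step 4: the distance.* Let $\ell$ attain the minimum in (4). If $\nu,\nu+a\in\mathcal Y$, then

$$|H(\nu+a)-H(\nu)-\ell^\top a|\le2\Delta(H).$$

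For $K<\infty$, this is the definition. For $K=\infty$, approximate $\nu$ by continuous paths in the box $Q\cap(Q-a)$. Since $X(\nu+a)=X(\nu)+a$, Step 3 and (2) give $\operatorname{dist}(H-\ell^\top X,\mathcal B)\le\Delta(H)$. This proves the first assertion.

For the second, repeat the argument on $\mathcal Y$ without the clock. The corresponding space $\mathcal E_0$ consists of odd functions, and $\mathcal A_0$ contains the coordinates of $X$ and all odd polynomials in $\mathcal E_0$. Step 3 for $K<\infty$ used only $X$. So (2) again gives polynomial approximants of $H-\ell^\top X$ with error arbitrarily close to $\Delta(H)$ or smaller. As this function is odd, taking odd parts does not increase the error. □

**Lemma A.4 (A robust clock)** *For every $n\ge1$ and $\epsilon>0$, there is an autonomous tanh network, with a specified initial state and affine readouts $q_1,\dots,q_n\in\mathbb C$, that has the following property. Under all sufficiently small disturbances of its pre-activations, its state is uniformly bounded and there is a phase $\varphi_t$ with*

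$$\varphi_0=0,\qquad|\dot\varphi_t-1|\le\epsilon,\qquad|q_k(t)-e^{ik\varphi_t}|\le\epsilon\qquad(t\ge0,\ 1\le k\le n).$$

*Proof.* Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $(Jq)_k=ikq_k$ and

$$\Psi(q)=(|q_1|^2-1)^2+\sum_{k=2}^n|q_k^2-q_1^{2k}|^2,$$

where the bars denote complex moduli. This polynomial is even and satisfies $\nabla\Psi\cdot Jq=0$. The circle $\Gamma=\{(e^{ik\varphi})_{k\le n}:\varphi\in\mathbb R\}$ is an isolated component of its zero set.

For a small regular value $\eta>0$, the component $N$ of $\{\Psi\le\eta\}$ containing $\Gamma$ is an arbitrarily thin compact neighborhood of $\Gamma$. The polynomial $-\nabla\Psi$ is odd and $J$ is invertible. Lemma A.1 therefore gives matrices $B,C$ with $|BJq|\le1/4$ on $N$ and

$$\nabla\Psi(q)\cdot C\operatorname{artanh}(BJq)<0\qquad\text{on }\partial N.\tag{13}$$

Consider the system

$$\dot q=Jq+\kappa Cz+e_1,\qquad\dot h=\tanh z+e_2,\qquad z=\Lambda(Bq-h),$$

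with disturbances $|e_1|,|e_2|\le\kappa^2$. Start at $q=(1,\dots,1)$, and choose $h$ so that $\tanh z=BJq$ initially.

As long as $q\in N$ and $|z|\le1$, we have $\dot z=\Lambda(BJq+O(\kappa)-\tanh z)$. Also, $BJq$ is Lipschitz in time, uniformly in $\Lambda$ and $\kappa\le1$. The averaging argument following (12) gives

$$\tanh z=BJq+O(\kappa+\Lambda^{-1}).$$

For small $\kappa$ and large $\Lambda$, this keeps $|z|<1$. By (13), it also makes $\dot\Psi=\kappa\nabla\Psi\cdot Cz+O(\kappa^2)$ negative on $\partial N$. So neither constraint is ever violated, and $h=Bq-z/\Lambda$ is bounded. The phase $\varphi=\arg q_1$ satisfies $\dot\varphi=1+O(\kappa)$. The remaining estimate holds when $N$ is thin enough.

Finally, implement $q$ by neurons with state $\delta q$ and pre-activation $\delta(Jq+\kappa Cz)$. This contributes $O(\delta^2)$ to $e_1$. Choose $\delta$ small, and then choose the allowed pre-activation disturbances so small that $|e_1|,|e_2|\le\kappa^2$. □

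***Proof of Theorem 4.3, parts 3 and 4.*** By Lemma A.3, choose a cascade and a readout with

$$|H(\nu)-c^\top h(\nu,\varphi)-c_0|<\Delta(H)+\epsilon/2\qquad\text{on }\Omega.$$

Replace the harmonics in $\psi$ by the readouts of a clock of accuracy $\delta$ from Lemma A.4. Start the cascade at $h(0,0)$, its value for the zero past and zero phase. Absorbing the initial state into the biases gives a network of the form (1).

While the state lies in a fixed bounded set, a small change of all parameters acts as a small disturbance of the pre-activations. Lemma A.4 and the invariant box bound the state under such disturbances. By a first-exit argument, all networks in a small parameter neighborhood are therefore bounded, and their disturbances are at most $\delta$.

Extend the cascade trajectory to negative times by the bounded solution with zero input and $\varphi_s=s$. On the window $[t-T,t]$, the clock $\varphi_s$ is within $\delta T$ of the ideal clock $\varphi_t+s-t$. By (10),

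$$|h_t-h(x^t,\varphi_t)|\le C_2\big(e^{-\beta T}+\delta(1+T)\big),$$

where $C_2$ depends only on the cascade. Choose $T$ large, then $\delta$ small, and then the parameter neighborhood small. The error is then below $\Delta(H)+\epsilon$, which proves part 3.

For part 4, use $\mathcal A_0$. No clock is needed and the initial state is zero, so the unperturbed network is a bias-free cascade. □

## A.5 PROOF OF PROPOSITION 4.1

Choose $\xi\in\mathbb R^d$ such that the entries of $u=U\xi$ have distinct nonzero absolute values. Fix an initial state and an input word with endpoint $h$. Let $S$ be the image of the derivative of the endpoint with respect to the word, and suppose that $S\ne\mathbb R^m$.

Append the symbol $s\xi$, where $s$ is large, and put

$$D=\operatorname{diag}\operatorname{sech}^2(Wh+su+b),\qquad y(s)=(I+\tau DW)^{-1}Du.$$

As $s\to\infty$, we have $D\to0$. The identity $y=D(u-\tau Wy)$ then gives $y_i(s)\sim\gamma_ie^{-2|u_i|s}$ with $\gamma_i\ne0$. These rates are distinct, so no nonzero covector annihilates $y(s)$ for all large $s$. We can therefore choose a large $s$ with $y(s)\notin S$.

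The new derivative has image containing $(I+\tau DW)(S+\mathbb Ry(s))$, so its rank is larger. By induction, some word gives rank $m$. By analyticity, so does a word with arbitrarily small entries.

Now follow the proof of Theorem 4.2. Take $\mathcal R$ to be the closure of the reachable states, and take pulses to be words with entries of norm below $r$. The minimal set $M$ has nonempty interior, so Step 1 shows that $W$ is invertible. Put $G=-W^{-1}U$. For all small $e$, the sets $M+Ga$ and $M+G(a+e)$ intersect. Minimality and (3) then propagate the inclusion $M+Ga\subset\mathcal R$ to all $|a|\le1-r$.

Letting $r\to0$ gives $p$ with $p+GQ\subset\mathcal R$. Appendix A.3 now applies without change, because the condition on $U$ holds almost everywhere. □
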